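# Exact weak convergence rates of the annealing stochastic approximation Monte Carlo algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Liang (2007) obtained a weak convergence rate of at best $t^{-1/2}$ for the annealing stochastic approximation Monte Carlo (ASAMC) algorithm, under an unbiasedness and a symmetry assumption. We remove both assumptions and improve the rate, for a global proposal and gains $\gamma_t$ proportional to $t^{-\eta}$. The law of the $t$th sample is within $O(\gamma_t)$ of its limit in total variation for $0<\eta\le1$, provided the gain constant is large enough when $\eta=1$. The probabilities of the energy subregions converge faster: for every $\eta\in(1/2,1)$, their error multiplied by $t$ tends to an explicit limit. The Metropolis–Hastings kernel need not be differentiable in the weights. The same limit holds for all $\eta\in(0,1)$ if the limiting Metropolis–Hastings ratio between different subregions stays away from one. An example shows that neither rate can be improved for $\eta<1$.

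**Keywords** Adaptive Markov chain Monte Carlo · Convergence rate · Multilayer perceptron · Stochastic approximation · Wang–Landau algorithm

## 1 Introduction

A multilayer perceptron (MLP) is trained by minimizing an energy $U(x)$, usually a penalized sum of squared errors, over the connection weights $x$. Since $U$ often has many local minima, stochastic search is a natural tool. The classical guarantee for simulated annealing requires logarithmic cooling (Geman and Geman 1984). The algorithm of Wang and Landau (2001) and stochastic approximation Monte Carlo (SAMC; Liang et al. 2007) proceed differently. They divide the space into energy subregions $E_i$ and learn log-weights $\theta_t$ under which each subregion has a prescribed probability. ASAMC (Liang 2007) also discards the subregions lying too far above the best energy found, so that sampling concentrates on an energy neighborhood of the global minimizers.

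Let $\hat\pi_{ti}=\mathbb P(x_t\in E_i)$, with limit $\pi_i^*$, and let $p_{\theta_t}$ be the current target. The main theorem of Liang (2007, Theorem 8.4) states that

$$\mathbb E\,v(\theta_t)=O(\gamma_t),\qquad v(\theta)=\tfrac12\sum_i\big(p_\theta(E_i)-\pi_i^*\big)^2. \tag{1}$$

The rate inferred for $\hat\pi_t$ is $\gamma_t^{1/2}$, hence at best $t^{-1/2}$. The theorem assumes that each weight update is conditionally unbiased, which generally fails for a Metropolis–Hastings (MH) step. It also assumes that $p_{\theta_t}(E_i)-\pi_i^*$ is symmetrically distributed.

Later work allows Markov dependence. Song et al. (2014) and Dai and Liu (2020) gave mean square rates for the weights, and Li et al. (2026) treated general adaptive Markovian recursions. Fort et al. (2015) proved that the law of the Wang–Landau sample converges, without a rate, and that the weights obey a central limit theorem at scale $\gamma_t^{1/2}$. Bounds on the size of the weight error therefore cannot go beyond $\gamma_t^{1/2}$.

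The closest finer results concern bias. Andrieu and Atchadé (2007) studied rates for adaptive samplers with a fixed target. Lauand and Meyn (2024) identified a bias of the order of the gain for linear recursions driven by a fixed Markov chain. Allmeier and Gast (2024) did so for parameter-dependent chains, assuming a constant gain, a finite space and a four times differentiable kernel. Both of these expansions are for time averages. Gaussian approximation of the iterates has been quantified by Haque et al. (2026) and Cai et al. (2026).

We prove two results for ASAMC with a global proposal and gains proportional to $t^{-\eta}$.

- For $0<\eta\le1$, the total variation error of the law of $x_t$ is $O(\gamma_t)$. When $\eta=1$ the gain constant must be large enough. This is the order that the bias results suggest.
- For $1/2<\eta<1$, the vector $t(\hat\pi_t-\pi^*)$ has an explicit limit. This is our main result. It holds at individual iterations, and its rate is of smaller order than the gain itself. To our knowledge, no such rate was known for SAMC or the Wang–Landau algorithm either.

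Together they give $\hat\pi_t-\pi^*=O(1/t)$ throughout the range $1/2<\eta\le1$ considered by Liang (2007).

Section 2 describes the algorithm and the rates, and Sect. 3 gives two examples. Sections 4 and 5 contain a discussion and a conclusion. The theorems are stated formally and proved in the Appendix.

## 2 Annealing stochastic approximation Monte Carlo algorithm

### 2.1 The algorithm

Let $\mathcal X$ be a Borel subset of a Euclidean space with Lebesgue measure, or a finite set with counting measure. Finitely many energy thresholds divide it into $E_1,\dots,E_m$, in order of increasing energy. Let $\varpi(u)$ be the index of the band containing the energy $u$. Fix $\Delta>0$ and put

$$J(x)=\varpi(U(x)),\qquad M(x)=\varpi(U(x)+\Delta).$$

We delete from $\mathcal X$ those level sets of $(J,M)$ that have measure zero.

Given a function $\psi>0$, usually $e^{-U/\tau}$, put $g_i=\int_{E_i}\psi$ and

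$$p_\theta(x)\propto\psi(x)e^{-\theta_{J(x)}}. \tag{2}$$

Let $q(x,y)$ be a proposal density, $\pi$ a positive probability vector and $e_i$ the $i$th unit vector. Starting from any fixed $(x_0,\theta_0)\in\mathcal X\times\mathbb R^m$, ASAMC repeats the following steps.

(i) Set $M_t=\min_{s\le t}M(x_s)$ and $\mathcal X^{(t)}=\bigcup_{i\le M_t}E_i$.

(ii) Draw $x_{t+1}$ by one MH step from $x_t$, with proposal $q$ and target $p_{\theta_t}$ restricted to $\mathcal X^{(t)}$. Proposals outside $\mathcal X^{(t)}$ are rejected.

(iii) Set $\theta_{t+1}=\theta_t+\gamma_{t+1}(e_{J(x_{t+1})}-\pi)$.

Since $J\le M$, we always have $x_t\in\mathcal X^{(t)}$. SAMC is the case $M\equiv m$. Adding a constant to all coordinates of $\theta_t$ does not affect the samples, so we omit the recentering step of Liang (2007).

Put $M_*=\min_xM(x)$, $I=\{i\le M_*:E_i\ne\emptyset\}$ and $\mathcal X^*=\bigcup_{i\in I}E_i$. To avoid a trivial case, suppose $|I|\ge2$. The limiting probabilities and density are

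$$\pi_i^*=\pi_i+\frac{1-\sum_{j\in I}\pi_j}{|I|}\quad(i\in I),\qquad p_*(x)=\frac{\pi^*_{J(x)}\psi(x)}{g_{J(x)}}\quad(x\in\mathcal X^*). \tag{3}$$

In (1), the sum is over $I$ and $p_\theta$ is restricted to $\mathcal X^*$. Let $P_*$ be the MH kernel for $p_*$. Its MH ratio is

$$r(x,y)=\frac{p_*(y)q(y,x)}{p_*(x)q(x,y)}.$$

### 2.2 Convergence rates

We use the following conditions.

(A$_1$) The function $\psi$ is integrable, and $q(x,y)\ge c_0\psi(y)$ on $\mathcal X^2$ for some $c_0>0$.

(A$_2$) The gains are $\gamma_t=[t_0/\max(t_0,t)]^\eta$, with $t_0>1$ and $0<\eta\le1$. If $\eta=1$, then $t_0\min_i\pi_i>1$.

(A$_3$) Either (a) $1/2<\eta<1$, or (b) $0<\eta<1$ and $|\log r(x,y)|$ is bounded away from zero over $x,y\in\mathcal X^*$ with $J(x)\ne J(y)$.

Condition (A$_1$) is what we mean by a global proposal. It follows from the minorization condition (6) of Liang (2007) by fixing $\theta$.

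Write $\mu(f)=\int f\,d\mu$ and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$. Under (A$_1$) and (A$_2$), Theorem 6.1 gives (1) and

$$\mathbb P(\mathcal X^{(t)}\ne\mathcal X^*)=O(t^{-K})\ \text{ for every }K,\qquad \|\mathrm{Law}(x_t)-p_*\|=O(\gamma_t). \tag{4}$$

To describe the exact limits, let $Z=\{z\in\mathbb R^I:\sum_iz_i=0\}$ and $H(x)=e_{J(x)}-\pi^*\in Z$. For bounded $f$, put $\hat f=\sum_{k\ge0}P_*^k(f-p_*(f))$. Define symmetric matrices, vanishing on constant vectors, by

$$A=p_*(HH^T),\qquad \Gamma=p_*(H\hat H^T+\hat HH^T)-A,\qquad A\Sigma+\Sigma A=\Gamma. \tag{5}$$

They are positive definite on $Z$, and inverses are taken there.

Let $\varsigma(r)$ equal $r$ for $r<1$, equal $1/2$ for $r=1$, and vanish for $r>1$. Define a signed measure $\mathcal D$ on $\mathcal X^*$ and a vector $F\in Z$ by

$$\mathcal D(f)=\iint_{(\mathcal X^*)^2} p_*(x)q(x,y)\,\varsigma(r(x,y))\,\big[\hat H_{J(x)}(x)-\hat H_{J(y)}(x)\big]\,[f(y)-f(x)]\,dx\,dy, \tag{6}$$

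$$F_i=\frac{\pi_i^*}{2}\Big[(e_i-\pi^*)^T\Sigma(e_i-\pi^*)-\operatorname{tr}(A\Sigma)\Big]+\mathcal D(\hat H_i). \tag{7}$$

Under (A$_1$)–(A$_3$), Theorem 6.2 shows that

$$\lim_{t\to\infty}t\,(\hat\pi_{ti}-\pi_i^*)=-\eta\,(A^{-1}F)_i,\qquad i\in I. \tag{8}$$

It also identifies the leading term of the total variation error. Let $f^\circ$ be obtained from $f$ by subtracting its conditional $p_*$-mean on each subregion. Then, uniformly over $|f|\le1$,

$$\mathbb Ef(x_t)=p_*(f)+\gamma_t\,\mathcal D\big(\widehat{f^\circ}\big)+o(\gamma_t). \tag{9}$$

Thus the error of order $\gamma_t$ lies entirely within the subregions.

The reason for (8) is that $\hat\pi_t-\pi^*$ is essentially the expected increment of the centered weights, divided by $\gamma_t$. A bias proportional to $\gamma_t$ then suggests an error proportional to $(\gamma_t-\gamma_{t-1})/\gamma_t\sim-\eta/t$. The difficulty is to justify differencing an asymptotic formula. The acceptance probability has a corner, and over short periods the weights move almost on a lattice. The proof must control the oscillations that these two features can produce.

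## 3 Two illustrative examples

### 3.1 A three-point problem

Take $\mathcal X=\{1,2,3\}$, $E_1=\{1,2\}$, $E_2=\{3\}$, $\psi(1)=3\psi(2)$, $q\equiv1/3$ and $\pi=(2/3,1/3)$. Choose $\Delta$ so that both subregions are retained. Then

$$p_*=\big(\tfrac12,\tfrac16,\tfrac13\big),\qquad P_*=\begin{pmatrix}2/3&1/9&2/9\\1/3&1/3&1/3\\1/3&1/6&1/2\end{pmatrix},\qquad \hat H_1=-\hat H_2=\big(\tfrac12,\tfrac3{10},-\tfrac9{10}\big).$$

Condition (A$_3$)(b) holds for every $\eta\in(0,1)$. With $v=(1,-1)^T$, we find $A=\frac29vv^T$, $\Gamma=\frac{17}{45}vv^T$ and $\Sigma=\frac{17}{40}vv^T$. Moreover,

$$\mathcal D(f)=\tfrac19[f(3)-f(1)]+\tfrac1{10}[f(2)-f(3)],\qquad F_1=-\tfrac{17}{270}-\tfrac8{225}=-\tfrac{133}{1350}.$$

For $f=(1,-3,0)$ we have $f^\circ=f$ and $\hat f=(\frac32,-\frac{39}{10},-\frac3{10})$. Hence (8) and (9) give

$$\mathbb P(x_t\in E_1)-\frac23\sim\frac{133\,\eta}{600\,t},\qquad \mathbb Ef(x_t)-p_*(f)\sim-\frac{14}{25}\gamma_t .$$

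Both rates are therefore attained for every $\eta\in(0,1)$.

The rate $1/t$ is also attained with uniform $\pi$. Take instead $E_1=\{1\}$, $E_2=\{2,3\}$ and $\psi(2)=2\psi(3)$. Then $\hat H_1=\frac34(1,-1,-1)$ and $F_1=-\frac38$, so $\mathbb P(x_t\in E_1)-\frac12\sim3\eta/(4t)$.

### 3.2 MLP training

Let $\mathcal X$ be a compact box of connection weights, $U$ a continuous training energy and $\psi=e^{-U/\tau}$. A Gaussian random walk proposal with fixed nonsingular covariance satisfies (A$_1$). For $\eta=0.6$, the value used by Liang (2007), the rate read from (1) is $t^{-0.3}$. Our results give $O(t^{-0.6})$ for the law of $x_t$ and $O(t^{-1})$ for the probability of each subregion.

## 4 Discussion and future work

The results concern the distribution of the sample. The weights in a single run still fluctuate at scale $\gamma_t^{1/2}$. The constants depend on $c_0$ and the masses $g_i$, and may be very large for a high-dimensional network.

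Two cases remain incomplete. For $\eta=1$ we prove the bound $O(1/t)$ but do not identify the limit. For $\eta\le1/2$, when (A$_3$)(b) fails, Theorem 6.1 gives $O(\gamma_t)$, and we do not know whether (8) holds.

## 5 Conclusion

With a global proposal and the gains in (A$_2$), the subregion probabilities of ASAMC converge at rate $1/t$ for all $1/2<\eta\le1$. The full law converges at rate $\gamma_t$. For $1/2<\eta<1$, both leading terms are explicit and both orders are best possible in general.

## Appendix

Section 6.1 collects standard tools and notation. Section 6.2 proves the total variation bound, and Sect. 6.3 proves the exact limits. Conditions (A$_1$) and (A$_2$) are assumed throughout.

### 6.1 Published results and notation

We use two classical facts.

- (Azuma 1967) A sum of real martingale differences bounded by constants $c_k$ exceeds $u$ in absolute value with probability at most $2\exp\{-u^2/(2\sum c_k^2)\}$.
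- (Chung 1954) Suppose $u_s\ge0$ and $u_{s+1}\le(1-c\gamma_{s+1})u_s+C\gamma_{s+1}^2$ for large $s$. If $c>0$, and $ct_0>1$ when $\eta=1$, then $u_s=O(\gamma_s)$.

Constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(t^{-K})$ for every $K$.

Let $z_t$ be the orthogonal projection on $Z$ of $(\theta_{ti}-\log g_i+\log\pi_i^*)_{i\in I}$. Write $p_z$ and $P_z$ for the corresponding target and MH kernel on $\mathcal X^*$. Then $p_0=p_*$, $P_0=P_*$ and $p_z(E_i)\propto\pi_i^*e^{-z_i}$. The acceptance probability is $\min\{1,r(x,y)e^{z_{J(x)}-z_{J(y)}}\}$. Once $M_s=M_*$,

$$x_{s+1}\sim P_{z_s}(x_s,\cdot),\qquad z_{s+1}=z_s+\gamma_{s+1}H(x_{s+1}). \tag{10}$$

At all times $|z_s|\le C+2\tau_s$, where $\tau_s=\sum_{u\le s}\gamma_u$.

All derivatives of $z\mapsto p_z$ are bounded. The mean field $h(z)=p_z(H)$ is minus the gradient of the convex function $\log\sum_i\pi_i^*e^{-z_i}+\pi^*\cdot z$, a structure exploited by Dai and Liu (2020). We have $h(z)=-Az+O(|z|^2)$. The least eigenvalue $\lambda$ of $A$ on $Z$ is at least $\min_i\pi_i$, because $z^TAz=\min_c\sum_i\pi_i^*(z_i-c)^2$.

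For a function $\phi(x,z)$, let $P\phi$ and $\Pi\phi$ result from applying $P_z$ and $p_z$ in the variable $x$, with $z$ fixed. Thus $P\Pi=\Pi P=\Pi$. Let $\|\phi\|_L$ be $\sup|\phi|$ plus the Lipschitz constant in $z$, taken uniformly in $x$. Kernels carry the operator norm on bounded functions.

### 6.2 Convergence in total variation

The minorization in the first lemma follows Liang (2007) and Fort et al. (2015). The decomposition is the Poisson equation method of Benveniste et al. (1990).

**Lemma 6.1** *There are $\rho,\varrho\in(0,1)$ such that*

$$P_z(x,\cdot)\ge\rho\,p_z,\qquad \|P_z-P_{z'}\|\le C|z-z'|,\qquad \|(P^k-\Pi)\phi\|_L\le C\varrho^k\|\phi\|_L .$$

*For the recursion (10) there are uniformly bounded martingale differences $\Upsilon_s$ such that, for $a<b$,*

$$z_b-z_a=\sum_{s=a}^{b-1}\gamma_{s+1}\big[h(z_s)+\Upsilon_{s+1}\big]+O\Big(\gamma_a+\sum_{s=a}^{b-1}\gamma_{s+1}^2\Big). \tag{11}$$

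*The matrices $\Gamma$ and $\Sigma$ are positive definite on $Z$.*

*Proof* Since $p_z(y)\le\psi(y)/\min_{i\in I}g_i$, condition (A$_1$) gives $q(x,y)\ge\rho p_z(y)$. The density of accepted moves, $\min\{q(x,y),q(y,x)p_z(y)/p_z(x)\}$, is therefore at least $\rho p_z(y)$.

The function $u\mapsto\min(1,re^u)$ is 1-Lipschitz, which gives the second bound. The minorization gives $\|P_z^k-\Pi_z\|\le2(1-\rho)^k$. For $k\ge1$ this operator equals $(P_z-\Pi_z)^k$. Telescoping the product gives the third bound for any $\varrho\in(1-\rho,1)$.

The function $u=\sum_{k\ge0}(P^k-\Pi)H$ satisfies $\|u\|_L<\infty$ and $u-Pu=H-h$. With $\Upsilon_{s+1}=u(x_{s+1},z_s)-Pu(x_s,z_s)$,

$$H(x_{s+1})-h(z_s)=\Upsilon_{s+1}+Pu(x_s,z_s)-Pu(x_{s+1},z_{s+1})+O(\gamma_{s+1}).$$

Summation by parts yields (11).

Finally, for $\xi\in Z$ and $f=\xi\cdot\hat H$,

$$\xi^T\Gamma\xi=p_*\big(P_*f^2-(P_*f)^2\big)\ge\rho\operatorname{Var}_{p_*}f.$$

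If the variance vanishes, then $\xi\cdot H=f-P_*f=0$ almost everywhere, so $\xi=0$. Hence $\Gamma$ is positive definite on $Z$, and so is $\Sigma=\int_0^\infty e^{-uA}\Gamma e^{-uA}du$. □

**Lemma 6.2** *Outside an event of negligible probability, $M_t=M_*$ and $|z_t|\le C\sqrt{\gamma_t}\log t$.*

*Proof* The definitions above and Lemma 6.1 remain valid with any level $k\ge M_*$ in place of $M_*$. Call the resulting recursion (10) the level-$k$ chain.

*Step 1: a fixed level.* Start this chain at time $s_0=\lceil t^{\nu_0}\rceil$, from any state with $|z_{s_0}|\le C+2\tau_{s_0}$. We show that, for small fixed $\nu_0>0$,

$$|z_s|\le C\sqrt{\gamma_s}\log t\quad\text{for all }s\in[t/2,t], \tag{12}$$

except with a probability that is negligible uniformly in the starting state.

Fix $\lambda'\in(0,\lambda)$, with $\lambda't_0>1$ if $\eta=1$. Use the expansion of $h$ near zero, and the monotonicity of $-h(uz)\cdot z$ in $u$ that follows from convexity. They give $r_0>0$ such that, for all small $\gamma$ and all $z$,

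$$|z+\gamma h(z)|\le|z|-\gamma\lambda'\min(|z|,r_0).$$

Cut $[s_0,t]$ into blocks over which $\tau$ increases by between 1 and 2, the last block possibly being shorter. Apply Azuma's inequality to (11), with a union bound over blocks and times, and then Gronwall's inequality. Outside a negligible event, throughout every block, $z_s$ is within $C\sqrt{\gamma_a}\log t=o(1)$ of the noiseless iteration started at the block's first time $a$.

Consequently, $|z|$ decreases by a fixed amount per block until it is at most $r_0$, and it remains at most $r_0$ at subsequent block ends. This occurs by a time $s_1$ with $\tau_{s_1}\le C_1(1+\tau_{s_0})$, where $C_1$ does not depend on $\nu_0$. For $s\ge s_1$,

$$|z_s|\le r_0e^{-\lambda'(\tau_s-\tau_{s_1})}+C\log t\sum_ae^{-\lambda'(\tau_s-\tau_a)}\sqrt{\gamma_a},$$

where $a$ runs over the block starts in $[s_1,s]$.

By (A$_2$), $\gamma_a/\gamma_s\le Ce^{\lambda'(\tau_s-\tau_a)}$, so the sum is $O(\sqrt{\gamma_s})$. For small $\nu_0$ we have $s_1<t/2$. For $s\ge t/2$, the first term is negligible if $\eta<1$. If $\eta=1$, it is $O(t^{-\lambda't_0(1-C_1\nu_0)})=O(t^{-1/2})$. This proves (12).

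*Step 2: shrinking the space.* The set $\{M=M_*\}$ has positive measure and lies in $\mathcal X^*$. By the minorization, whenever $|z_s|\le1$, the level-$k$ chain enters it at the next step with probability at least $c$. By (12), the chain visits this set by time $t$, except with negligible probability.

ASAMC agrees with the level-$k$ chain until its level drops. Put $T_{m+1}=t$ and $T_j=\lceil T_{j+1}^{\nu_0}\rceil$ for $j=m,\dots,1$. Condition on the past at each $T_j$. Except with negligible probability, the level drops during $[T_j,T_{j+1}]$ unless it already equals $M_*$. Hence $M_{T_m}=M_*$. Step 1 on $[T_m,t]$ completes the proof. □

Let $\mu_s$ be the law of $(x_s,z_s)$ restricted to the event $\{M_s=M_*\}$, and let $\alpha_s$ be its $z$-marginal. Define

$$\beta_s(\phi)=\mu_s(\phi-\Pi\phi),\qquad\text{so that}\qquad \mu_s(\phi)=\alpha_s(\Pi\phi)+\beta_s(\phi).$$

Note that $\beta_s$ annihilates functions of $z$ alone. For $\xi\in Z$, put

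$$\chi_\xi(z)=e^{\mathrm i\xi\cdot z},\qquad w_s(x)=e^{\mathrm i\gamma_s\xi\cdot H(x)},\qquad \mathcal T_s\phi(x,z)=\phi(x,z+\gamma_sH(x)).$$

By (10) and Lemma 6.2, for $s$ comparable to $t$,

$$\mu_s(\chi_\xi\phi)=\mu_{s-1}\big(\chi_\xi P[w_s\mathcal T_s\phi]\big) \tag{13}$$

up to an error that is negligible uniformly in $\xi$. All test functions below grow at most polynomially in $t$ and $|z|$. We omit negligible errors from identities from now on.

Set $n_0=\lceil\log^2t\rceil$ and

$$d_s(\xi)=\max_{i,j}|e^{\mathrm i\gamma_s(\xi_i-\xi_j)}-1|,\qquad S_s(\xi)=\sup_{\|\phi\|_L\le1}|\mu_s(\chi_\xi\phi)|\le1 .$$

**Lemma 6.3** *For $s\in[t/2,t]$, $\xi\in Z$ and $\|\phi\|_L\le1$,*

$$|\beta_s(\chi_\xi\phi)|\le C\gamma_s+C\sum_{k<n_0}\varrho^kd_{s-k}(\xi)S_{s-k-1}(\xi)\le C\gamma_s(1+|\xi|).$$

*Proof* Let $\phi_k=(P^k-\Pi)\phi$. Then $P\phi_k=\phi_{k+1}$ and $\beta_s(\chi_\xi\phi)=\mu_s(\chi_\xi\phi_0)$. The function $w_u$ differs from a constant of modulus one by at most $d_u(\xi)$. Also $|\mathcal T_u\phi_k-\phi_k|\le C\gamma_u\varrho^k$. Hence (13) and Lemma 6.1 give

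$$|\mu_u(\chi_\xi\phi_k)|\le|\mu_{u-1}(\chi_\xi\phi_{k+1})|+C\varrho^k\big[\gamma_u+d_u(\xi)S_{u-1}(\xi)\big].$$

Take $u=s-k$ and sum over $k<n_0$. The remaining term is $O(\varrho^{n_0})$, which is negligible. □

**Theorem 6.1** *Under (A$_1$) and (A$_2$), the bounds (1) and (4) hold.*

*Proof* The first part of (4) is contained in Lemma 6.2. That lemma also allows us to replace $z$ by a bounded Lipschitz function that agrees with it near zero. Lemma 6.3 with $\xi=0$ then gives

$$\alpha_{s+1}(|z|^2)=\alpha_s(|z|^2)+2\gamma_{s+1}\alpha_s(z\cdot h)+O(\gamma_s^2)\le(1-2\lambda'\gamma_{s+1})\alpha_s(|z|^2)+C\gamma_s^2 .$$

Chung's lemma yields $\alpha_s(|z|^2)=O(\gamma_s)$. Since $v(\theta_s)=|h(z_s)|^2/2$, this proves (1). Similarly,

$$\alpha_{s+1}(z)=\alpha_s(z)+\gamma_{s+1}\alpha_s(h)+O(\gamma_s^2)=(\mathrm{Id}-\gamma_{s+1}A)\alpha_s(z)+O(\gamma_s^2),$$

so $|\alpha_s(z)|=O(\gamma_s)$. For $|f|\le1$, a Taylor expansion of $p_z(f)$ now gives

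$$|\mu_t(f)-p_*(f)|\le C|\alpha_t(z)|+C\alpha_t(|z|^2)+|\beta_t(f)|=O(\gamma_t).\qquad\square$$

### 6.3 The exact rates

Assume (A$_3$) as well. Fix $0<\nu<\min(\eta/2,1-\eta)$. In case (a), require also $3\nu<\min(2\eta-1,1/6)$. For large $t$, put

$$\gamma=\gamma_t,\quad \kappa=\frac1{t\gamma},\quad \varepsilon=t^{-\nu},\quad \ell=\sqrt\gamma\log^2t,\quad R=\frac\varepsilon\gamma,\quad n=\Big\lceil\frac{\log^2t}\gamma\Big\rceil .$$

Then $\sqrt\gamma+\kappa=O(\varepsilon)$, and $R\ell$ grows at least as a positive power of $t$.

For fixed integers $j\ge1$, we use the time windows $\mathcal W_j=[t-jn,t]$ and the frequency balls $B_j=\{\xi\in Z:|\xi|\le3jR\}$. Put $\delta_\xi=\sqrt\gamma+\gamma|\xi|$, which is $O(\varepsilon)$ on $B_j$. Let $\operatorname{osc}_ju=\max_{s,s'\in\mathcal W_j}|u_s-u_{s'}|$, with the norm $\|\cdot\|$ used for measures.

The symbol $\tilde O$ allows a constant and a power of $\log t$, both of which may depend on $j$. On each window, $\gamma_s/\gamma=1+\tilde O(\kappa)$ and $\alpha_s(|z|>\ell)$ is negligible.

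We study the number $a_s(\xi)$ and the complex measure $b_s(\xi)$ defined by

$$a_s(\xi)=\alpha_s(\chi_\xi),\qquad b_s(\xi)f=\beta_s(\chi_\xi f).$$

The measure $b_s(\xi)$ has total mass zero, and $\|b_s(\xi)\|\le C\delta_\xi$ by Lemma 6.3.

The next lemma treats high frequencies. It combines coupling to a non-adaptive chain, as in Andrieu and Atchadé (2007), with the operator method for characteristic functions that goes back to Nagaev (1957).

**Lemma 6.4** *Let $\vartheta=\big(\sqrt\gamma+(\gamma|\xi|/t)^{1/3}\big)\log t$. Uniformly in $\xi\in Z$ and $s\in\mathcal W_j$,*

$$\|b_s(\xi)\|=\tilde O\Big(\frac{\vartheta^2}{\vartheta+d_s(\xi)}\Big).$$

*Proof* We drop the argument $\xi$. By the form of the gains, for times in any fixed window,

$$|d_u-d_s|\le C|u-s|\,\vartheta^3/\log^3t. \tag{14}$$

We first prove that

$$S_s=\tilde O(\gamma/d^2)\qquad\text{if } d:=d_s\ge\vartheta. \tag{15}$$

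Let $N=\lceil d^{-2}\log^2t\rceil\le2/\gamma$. By (14), $d/2\le d_u\le2d$ for $u\in[s-N,s]$. Work on the event $M_{s-N}=M_*$ and put $z'=z_{s-N}$. For these $u$, (11) gives

$$\mathbb E|z_u-z'|\le C\gamma(\sqrt N+N\ell)=\tilde O(\gamma/d).$$

Start a chain $x'_u$ at $x_{s-N}$ with the frozen kernel $P_{z'}$, and couple it maximally with $x_u$ at each step. By Lemma 6.1,

$$\mathbb P(x_{u+1}\ne x'_{u+1})\le(1-\rho)\mathbb P(x_u\ne x'_u)+C\,\mathbb E|z_u-z'|.$$

Thus $\mathbb P(x_u\ne x_u')=\tilde O(\gamma/d)$. Each disagreement changes the factor $w_u$ by at most $2d$. For $\|\phi\|_L\le1$, it follows that

$$\mu_s(\chi_\xi\phi)=\mathbb E\Big[\chi_\xi(z')\,\phi(x'_s,z')\prod_{u=s-N+1}^sw_u(x'_u)\Big]+\tilde O\big((Nd+1)\gamma/d\big).$$

The error is $\tilde O(\gamma/d^2)$.

To bound the main term, write $P_{z'}=\rho\Pi_{z'}+(1-\rho)P'$ with $P'$ a Markov kernel, and regard $w_u$ as a multiplication operator. Then

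$$\|P_{z'}w_uP_{z'}w_{u+1}\|\le1-\rho^2\big(1-|p_{z'}(w_u)|\big).$$

For $|z'|\le1$,

$$1-|p_{z'}(w_u)|^2=\tfrac12\sum_{i,j}p_{z'}(E_i)p_{z'}(E_j)|e^{\mathrm i\gamma_u(\xi_i-\xi_j)}-1|^2\ge cd^2.$$

The main term is therefore at most $Ce^{-cNd^2}$, which is negligible. This proves (15).

The lemma is trivial if $\vartheta>1$, so let $\vartheta\le1$. If $d_s\le2\vartheta$, Lemma 6.3 and (14) give $\|b_s\|\le C\vartheta$. If $d_s>2\vartheta$, then $d_s/2\le d_{s-k}\le2d_s$ for $k\le n_0$. Lemma 6.3 and (15) then give $\|b_s\|=\tilde O(\gamma/d_s)$. Both bounds have the stated form. □

Write $V=P-P_*$. Below, $v$ ranges over the vectors $e_i-e_j$ with $i\ne j$ in $I$.

**Lemma 6.5** *There are operators $V_v(\omega)$ such that, for $|z|\le\ell$,*

$$P_z-P_*=\sum_v\int_{\mathbb R}\chi_{\omega v}(z)V_v(\omega)\,d\omega,\qquad \|V_v(\omega)\|\le C\min(\ell^2,\omega^{-2}). \tag{16}$$

*Uniformly in $s\in\mathcal W_j$ and $|\xi|\le1/\gamma$,*

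$$\int_{|\omega|>R}\|b_s(\xi+\omega v)\|\,\|V_v(\omega)\|\,d\omega=\tilde O(\varepsilon/t). \tag{17}$$

*Proof* Let $\varphi$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put

$$k_r(u)=[\min(1,re^u)-\min(1,r)]\,\varphi\big(u/(2\ell)\big).$$

For $|z|\le\ell$,

$$(P_z-P_*)f(x)=\int_{\mathcal X^*} q(x,y)\,k_{r(x,y)}(z_{J(x)}-z_{J(y)})\,[f(y)-f(x)]\,dy.$$

Uniformly in $r$, we have $\int|k_r|\le C\ell^2$, and $k_r''$ is a measure of bounded total variation. Fourier inversion of $k_r$ gives (16).

In case (b) of (A$_3$), the relevant functions $k_r$ are smooth for large $t$, with $N$th derivative $O(\ell^{1-N})$. Thus $\|V_v(\omega)\|\le C_N\ell^2(\ell|\omega|)^{-N}$ for every $N$, and the integral in (17) is negligible.

In case (a), consider the range $k\le\gamma|\omega|\le k+1$, where $k\ge0$ is an integer. There Lemma 6.4 gives

$$\|b_s(\xi+\omega v)\|=\tilde O\left(\frac{\gamma+((k+1)/t)^{2/3}}{\sqrt\gamma+|e^{\mathrm i\gamma_s(v\cdot\xi+2\omega)}-1|}\right).$$

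The reciprocal of the denominator has integral $\tilde O(1/\gamma)$ over this range. If also $|\omega|>R$, then $\omega^{-2}\le C\gamma^2\varepsilon^{-2}(k+1)^{-2}$. Summing over $k$ bounds the integral in (17) by

$$\tilde O\big(\varepsilon^{-2}(\gamma^2+\gamma t^{-2/3})\big).$$

By the choice of $\nu$, this is $\tilde O(\varepsilon/t)$. □

At low frequencies we must control both the size of each error and its variation in time. Define

$$\Omega_j=\kappa+\sup_{\xi\in B_j}\big[\operatorname{osc}_ja(\xi)+\delta_\xi^{-1}\operatorname{osc}_jb(\xi)\big].$$

These numbers increase with $j$ and are $O(1)$. The following three conventions are each required to hold for every fixed $j$, uniformly in $s\in\mathcal W_j$ and $\xi\in B_j$.

- The symbol $\mathcal R_k$ denotes a family $u_s(\xi)$ with $u_s(\xi)=\tilde O(\delta_\xi^k)$ and $\operatorname{osc}_ju(\xi)=\tilde O(\delta_\xi^k\Omega_{j+1})$.
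- The symbol $\mathcal E(y)$ denotes a family with $u_s=\tilde O(y)$ and $\operatorname{osc}_ju=\tilde O(y\kappa)$.
- A function $\phi=\phi_{s,\xi}(x,z)$ has *order $k$* if, for every $N\ge0$, its $N$th derivatives in $z$ are $\tilde O(\delta_\xi^k\ell^{-N})$ on $\mathcal X^*\times\{|z|\le2\ell\}$, and $\kappa^{-1}(\phi_{s,\xi}-\phi_{t,\xi})$ obeys the same bounds.

Orders add under multiplication and are preserved by $\Pi$ and $P_*$. The functions $z$ and $\gamma_{s+1}\xi$ have order 1, and $\gamma_{s+1}$ has order 2. Each Taylor remainder below has the order of the first omitted term, by the integral form of the remainder.

**Lemma 6.6** *If $\phi$ has order $k$, then*

$$\alpha_s(\chi_\xi\Pi\phi)=\mathcal R_k,\qquad \beta_s(\chi_\xi\phi)=\mathcal R_{k+1},\qquad \beta_s(\chi_\xi V\phi)=\mathcal R_{k+2}.$$

*In particular, $\beta_s(\chi_\xi P\phi)=\mathcal R_{k+1}$.*

*Proof* Multiply $\phi$ by $\varphi(|z|/\ell)$ and apply Fourier inversion on $Z$. For $|z|\le\ell$ and every $N$,

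$$\phi(x,z)=\int_Z\chi_\zeta(z)f_\zeta(x)\,d\zeta,\qquad \sup_x|f_\zeta(x)|=\tilde O\big(\delta_\xi^k\ell^{\dim Z}(1+\ell|\zeta|)^{-N}\big). \tag{18}$$

The range $|\zeta|>R$ is negligible, and $\delta_{\xi+\zeta}\le\delta_\xi(1+\ell|\zeta|)$.

Suppose first that $\phi$ does not depend on $s$. The identity $\beta_s(\chi_\xi\phi)=\int b_s(\xi+\zeta)f_\zeta\,d\zeta$ gives both bounds in the second assertion. The first assertion follows in the same way, by expanding $\Pi\phi$ and using $a_s$. For the third, write

$$\beta_s(\chi_\xi V\phi)=\sum_v\iint b_s(\xi+\zeta+\omega v)V_v(\omega)f_\zeta\,d\omega\,d\zeta .$$

When $|\zeta|,|\omega|\le R$, the frequency lies in $B_{j+1}$, and (16) gives

$$\int_{|\omega|\le R}\delta_{\xi+\zeta+\omega v}\|V_v(\omega)\|\,d\omega=\tilde O(\ell\delta_{\xi+\zeta}+\gamma)=\tilde O(\sqrt\gamma\,\delta_{\xi+\zeta}). \tag{19}$$

This part is therefore $\mathcal R_{k+2}$. By (17), the part $|\omega|>R$ is $\tilde O(\delta_\xi^k/t)$. It too is $\mathcal R_{k+2}$, since $1/t=\gamma\kappa\le\delta_\xi^2\Omega_{j+1}$.

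In general, split $\phi_s=\phi_t+(\phi_s-\phi_t)$. The size bounds for the second part carry an extra factor $\kappa\le\Omega_{j+1}$, so they also bound its oscillation. □

Let $\mathcal G_s$ be the Gaussian law $N(0,\gamma_s\Sigma)$, and let $G_s(\xi)=\exp(-\gamma_s\xi^T\Sigma\xi/2)$. Comparison with a linear Gaussian recursion is a standard device; see, for example, Haque et al. (2026). What we need in addition is that the comparison error varies slowly.

**Lemma 6.7** *For every $j$, $\Omega_j=\tilde O(\kappa)$. Moreover, uniformly over $|f|\le1$,*

$$a_s(\xi)=G_s(\xi)+\mathcal E(\varepsilon),\qquad b_s(\xi)f=\mathrm i\gamma_sG_s(\xi)\,\xi\cdot p_*(\hat Hf)+\mathcal E(\varepsilon\delta_\xi). \tag{20}$$

*Proof* Write $\gamma'=\gamma_{s+1}$ and $w=w_{s+1}$. We use repeatedly the identity $\mu_s(\chi_\xi P\phi)=\alpha_s(\chi_\xi\Pi\phi)+\beta_s(\chi_\xi P\phi)$.

*Step 1: a recursion for $b$.* By (13), $b_{s+1}(\xi)f=\mu_s\big(\chi_\xi P[f-\Pi f+\phi_1]\big)$, where

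$$\phi_1=(w-1)\big(f-p_z(f)\big)-w\big[p_{z+\gamma'H}(f)-p_z(f)\big].$$

This function has order 1. It differs from $\mathrm i\gamma'(\xi\cdot H)(f-p_*(f))$ by a function of order 2. Since $p_*(H)=0$, Lemma 6.6 gives

$$b_{s+1}(\xi)f=b_s(\xi)P_*f+\mathrm i\gamma'a_s(\xi)\,\xi\cdot p_*(Hf)+\mathcal R_2. \tag{21}$$

Every term is linear in $f$ and vanishes on constants. Also $P_*^kf-p_*(f)$ decays geometrically. Iterating $n_0$ times yields

$$b_s(\xi)f=\mathrm i\sum_{k<n_0}\gamma_{s-k}\,a_{s-k-1}(\xi)\,\xi\cdot p_*(HP_*^kf)+u_s, \tag{22}$$

with $u_s=\tilde O(\delta_\xi^2)$ and $\operatorname{osc}_ju=\tilde O(\delta_\xi^2\Omega_{j+2})$.

*Step 2: a recursion for $a$.* We have $a_{s+1}(\xi)=\alpha_s(\chi_\xi\Pi w)+\beta_s(\chi_\xi P[w-1])$. Expanding $w$ and $p_z$, and applying Lemma 6.6, gives

$$a_{s+1}(\xi)=\alpha_s\Big(\chi_\xi\Big[1-\mathrm i\gamma'A\xi\cdot z-\tfrac12\gamma'^2\xi^TA\xi\Big]\Big)+\mathrm i\gamma'b_s(\xi)P_*(\xi\cdot H)+\mathcal R_3 .$$

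Put $\check H=P_*\hat H=\hat H-H$ and define

$$c_s(\xi)=a_s(\xi)+\mathrm i\gamma_sb_s(\xi)(\xi\cdot\check H).$$

Then $c_s-a_s=\mathcal R_2$. Apply (21) to the components of $\check H$, take the inner product with $\mathrm i\gamma'\xi$, and add the result to the formula for $a_{s+1}$. Since $P_*(H+\check H)=\check H$ and $\Gamma=A+p_*(H\check H^T+\check HH^T)$, we obtain

$$c_{s+1}(\xi)=\alpha_s\Big(\chi_\xi\Big[1-\mathrm i\gamma'A\xi\cdot z-\tfrac12\gamma'^2\xi^T\Gamma\xi\Big]\Big)+\mathrm i\gamma'b_s(\xi)(\xi\cdot\check H)+\mathcal R_3. \tag{23}$$

Define operators on functions of $\xi$ by

$$L_su(\xi)=e^{-\xi^TN_s\xi/2}\,u(\xi-\gamma'A\xi),\qquad N_s=\gamma'^2\Gamma-\gamma'^3A\Sigma A,$$

and let $L=L_{t-1}$. We have $L_sa_s(\xi)=\alpha_s(\chi_\xi\phi)$ with $\phi=\exp(-\frac12\xi^TN_s\xi-\mathrm i\gamma'A\xi\cdot z)$. This $\phi$ differs from the bracket in (23) by a function of order 3. Likewise, $L(c_s-a_s)(\xi)=\beta_s(\chi_\xi\phi)$ for a function $\phi$ such that $\phi-\mathrm i\gamma'\xi\cdot\check H$ has order 2. Hence

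$$c_{s+1}=L_sa_s+L(c_s-a_s)+\mathcal R_3.$$

By (5), $L_sG_{s+1}=G_{s+1}$. Subtracting this identity gives

$$c_{s+1}-G_{s+1}=L(c_s-G_s)+Q_s, \tag{24}$$

$$Q_s=(L_s-L)(a_s-G_s)-L_s(G_{s+1}-G_s)+\mathcal R_3.$$

*Step 3: the terms of $Q_s$.* The first term equals $(\alpha_s-\mathcal G_s)(\chi_\xi\phi)$, where the $N$th derivatives of $\phi$ are $\tilde O(\kappa\delta_\xi^2\ell^{-N})$ on $|z|\le2\ell$. Both measures give negligible mass to $\{|z|>\ell\}$. The expansion (18) therefore shows that, for $\xi\in B_j$,

$$|(L_s-L)(a_s-G_s)(\xi)|\le\tilde O(\kappa\delta_\xi^2)\sup_{B_{j+1}}|a_s-G_s|. \tag{25}$$

For the second term, put $\xi'=\xi-\gamma'A\xi$ and $\xi_k=(\mathrm{Id}-\gamma A)^k\xi$. Since $\gamma_s-\gamma_{s+1}=(\eta\gamma/t)(1+\tilde O(\kappa))$,

$$L_s(G_{s+1}-G_s)(\xi)=G_{s+1}(\xi)\Big[1-e^{-(\gamma_s-\gamma_{s+1})\xi'^T\Sigma\xi'/2}\Big]=\frac{\eta\gamma}{2t}\,\xi_1^T\Sigma\xi_1\,G_t(\xi)+\tilde O(\kappa/t).$$

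The Gaussian factor makes this estimate uniform in $\xi$. The second term is thus $\mathcal E(1/t)$, where $1/t=\gamma\kappa\le C\varepsilon\delta_\xi^2$.

*Step 4: solving the recursion.* Let $\sigma_k=\xi_k^TN_{t-1}\xi_k/2$. For $\xi\in B_j$ and large $t$, we have $\xi_k\in B_j$ and $0\le\sigma_k\le1$. Positive definiteness of $\Gamma$ gives $\delta_{\xi_k}^2\le C(\gamma+\sigma_k)$. Consequently,

$$\sum_{k<n}e^{-(\sigma_0+\dots+\sigma_{k-1})}\delta_{\xi_k}^2\le C(n\gamma+1)=\tilde O(1). \tag{26}$$

Both $|\xi_n|\le e^{-\lambda\log^2t}|\xi|$ and $(c_{s-n}-G_{s-n})(0)$ are negligible. Hence so is $(c_{s-n}-G_{s-n})(\xi_n)$. Iterating (24) $n$ times gives

$$(c_s-G_s)(\xi)=\sum_{k<n}e^{-(\sigma_0+\dots+\sigma_{k-1})}Q_{s-1-k}(\xi_k). \tag{27}$$

We use (27) twice. First, the trivial bound $|a_s-G_s|\le2$ in (25) shows that $Q_s=\tilde O(\varepsilon\delta_\xi^2)$. By (26), $a_s-G_s=\tilde O(\varepsilon)$ on every window and ball.

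Substituting this into (25) gives $\operatorname{osc}_{j+1}Q(\xi)=\tilde O(\varepsilon\delta_\xi^2\Omega_{j+2})$. The weights and frequencies in (27) do not depend on $s$. Therefore

$$\sup_{\xi\in B_j}\operatorname{osc}_j(a-G)(\xi)=\tilde O(\varepsilon\Omega_{j+2}). \tag{28}$$

Since $\operatorname{osc}_jG=\tilde O(\kappa)$, equations (22) and (28) imply

$$\Omega_j=\tilde O(\kappa+\varepsilon\Omega_{j+3}).$$

Iterate this inequality $\lceil1/\nu\rceil$ times. Each $\Omega_j$ is $O(1)$ and $\varepsilon^{1/\nu}=1/t\le\kappa$, so $\Omega_j=\tilde O(\kappa)$.

The first part of (20) now follows from (28). Insert it into (22). Replacing $\gamma_{s-k}G_{s-k-1}$ by $\gamma_sG_s$ costs $O(\delta_\xi/t)$ in total, which is $\mathcal E(\varepsilon\delta_\xi)$. Reversibility gives $\sum_kp_*(HP_*^kf)=p_*(\hat Hf)$. This proves the second part. □

**Theorem 6.2** *Assume (A$_1$), (A$_2$) and (A$_3$), and define $A$, $\mathcal D$ and $F$ by (5)–(7). Then*

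$$\mathbb P(x_t\in E_i)=\pi_i^*-\frac{\eta}{t}(A^{-1}F)_i+o(1/t),\qquad i\in I,$$

*and (9) holds uniformly over $|f|\le1$.*

*Proof* *Step 1: the contribution of the acceptance probability.* By (16),

$$\beta_s(Vf)=\sum_v\int b_s(\omega v)V_v(\omega)f\,d\omega.$$

For $|\omega|\le R$, insert (20) and bound the error by (19). For $|\omega|>R$, use (17), noting that $\varepsilon/t=\gamma\varepsilon\kappa$. The Gaussian term in (20) contributes negligibly on the latter range, so it may be integrated over all $\omega$.

Multiplying the Fourier transform of $k_r$ by $\mathrm i\omega G_s(\omega v)$ and integrating gives the $\mathcal G_s$-mean of $k_r'(v\cdot z)$. For almost every $|u|\le2\ell$, we have $k_r'(u)=\varsigma(re^u)$. It follows that

$$\beta_s(Vf)=\gamma_s\mathcal D_{\gamma_s}(f)+\mathcal E(\gamma\varepsilon). \tag{29}$$

Here $\mathcal D_u$ is defined by (6) with $\varsigma(r)$ replaced by $\mathbb E\,\varsigma(re^{\sqrt u\,\sigma W})$, where $W$ is standard normal, $\sigma^2=v^T\Sigma v$ and $v=e_{J(x)}-e_{J(y)}$.

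Differentiation of the Gaussian density gives

$$\frac d{du}\Big[u\,\mathbb E\,\varsigma(re^{\sqrt u\,\sigma W})\Big]=\mathbb E\Big[\frac{1+W^2}2\,\varsigma(re^{\sqrt u\,\sigma W})\Big].$$

This derivative lies in $[0,1]$ and tends to $\varsigma(r)$ as $u\downarrow0$. For $r=1$, the limit is $1/2$ by the symmetry of $W$. Dominated convergence shows that, in total variation,

$$\frac d{du}(u\mathcal D_u)\to\mathcal D,\qquad \mathcal D_u\to\mathcal D\qquad(u\downarrow0). \tag{30}$$

*Step 2: frequency zero.* By (13),

$$b_{s+1}(0)f=b_s(0)P_*f+\beta_s(Vf)-\mu_s(P\phi),\qquad \phi=p_{z+\gamma_{s+1}H}(f)-p_z(f).$$

The function $\phi$ has order 2. Its average $\Pi\phi$ has order 3, because its leading term is $\gamma_{s+1}h(z)\cdot\nabla p_z(f)$ and $h(0)=0$. Lemmas 6.6 and 6.7 give $\mu_s(P\phi)=\mathcal E(\gamma^{3/2})$.

Iterate as in (22) and insert (29). The derivative in (30) is bounded, so removing the time lags costs $O(\gamma/t)$. Hence

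$$b_s(0)f=\gamma_s\mathcal D_{\gamma_s}(\hat f)+\mathcal E(\gamma\varepsilon). \tag{31}$$

*Step 3: the subregion probabilities.* Let $\Xi_s=\mu_s(H)$, which equals $\hat\pi_s-\pi^*$ up to a negligible error. Put

$$\Psi_s=\Xi_s+A\,\alpha_s(z)=\alpha_s\big(h(z)+Az\big)+b_s(0)H.$$

The function $h(z)+Az$ has order 2 and does not depend on $s$. By (18) and (20), its integrals under $\alpha_s$ and $\mathcal G_s$ differ by $\mathcal E(\gamma\varepsilon)$. Together with (31), this gives

$$\Psi_s=\Phi(\gamma_s)+\epsilon_s,\qquad \operatorname{osc}_1\epsilon=\tilde O(\gamma\varepsilon\kappa)=o(1/t), \tag{32}$$

where $\Phi(u)=\int h\,dN(0,u\Sigma)+u\mathcal D_u(\hat H)$.

The quadratic term of $h_i$ at zero is $\frac12\pi_i^*[(z_i-\pi^*\cdot z)^2-z^TAz]$. By the heat equation and (30), $\Phi'(u)\to F$ as $u\downarrow0$. Thus, uniformly on $\mathcal W_1$,

$$\Phi(\gamma_s)-\Phi(\gamma_{s-1})=-\frac{\eta\gamma_s}t\,\big(F+o(1)\big). \tag{33}$$

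By (10), $\alpha_s(z)-\alpha_{s-1}(z)=\gamma_s\Xi_s$. Therefore

$$\Psi_s-\Psi_{s-1}=(\mathrm{Id}+\gamma_sA)\Xi_s-\Xi_{s-1}.$$

Let $Y_s=\prod_{u=s+1}^t(\mathrm{Id}+\gamma_uA)^{-1}$, acting on $Z$. Then $Y_t=\mathrm{Id}$ and $Y_{t-n}$ is negligible. Multiplying by $Y_{s-1}$ and summing gives

$$\Xi_t=\sum_{s=t-n+1}^tY_{s-1}(\Psi_s-\Psi_{s-1}).$$

We have $Y_s-Y_{s-1}=\gamma_sAY_{s-1}$. Diagonalizing $A$ shows that

$$\sum_s\gamma_sY_{s-1}\to A^{-1},\qquad \sum_s\big(\gamma_s\|Y_{s-1}\|+\|Y_s-Y_{s-1}\|\big)\le C.$$

Summation by parts, applied to $\epsilon_s-\epsilon_t$, bounds the contribution of $\epsilon$ by $C\operatorname{osc}_1\epsilon=o(1/t)$. By (33), the contribution of $\Phi$ is $-(\eta/t)(A^{-1}F+o(1))$. This proves the first assertion.

*Step 4: general functions.* The conditional law of $p_z$ within a subregion does not depend on $z$, so $\Pi f^\circ=0$. By (30) and (31),

$$\mu_t(f^\circ)=b_t(0)f^\circ=\gamma_t\mathcal D\big(\widehat{f^\circ}\big)+o(\gamma_t).$$

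The function $f-f^\circ$ is constant on each subregion. Step 3 therefore gives $\mu_t(f-f^\circ)=p_*(f)+O(1/t)$. Both estimates are uniform over $|f|\le1$. Since $1/t=o(\gamma_t)$, (9) follows. □

## References

Allmeier, S., & Gast, N. (2024). Computing the bias of constant-step stochastic approximation with Markovian noise. In *Advances in neural information processing systems*. arXiv:2405.14285.

Andrieu, C., & Atchadé, Y. F. (2007). On the efficiency of adaptive MCMC algorithms. *Electronic Communications in Probability*, *12*, 336–349.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, *19*, 357–367.

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations*. New York: Springer.

Cai, Z., Qin, Y., & Zhang, Z. (2026). Berry–Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.

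Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, *25*, 463–483.

Dai, C., & Liu, J. S. (2020). The Wang–Landau algorithm as stochastic optimization and its acceleration. *Physical Review E*, *101*, 033301.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., & Stoltz, G. (2015). Convergence of the Wang–Landau algorithm. *Mathematics of Computation*, *84*, 2297–2327.

Geman, S., & Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, *6*, 721–741.

Haque, S. U., Wang, Z., Zhang, Z., & Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Lauand, C. K., & Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834.

Li, J., Luo, Y., & Zhang, X. (2026). Shrinking-tube concentration for adaptive Markovian stochastic approximation. arXiv:2609.29833.

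Liang, F. (2007). Annealing stochastic approximation Monte Carlo algorithm for neural network training. *Machine Learning*, *68*, 201–233.

Liang, F., Liu, C., & Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *Journal of the American Statistical Association*, *102*, 305–320.

Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory of Probability and Its Applications*, *2*, 378–406.

Song, Q., Wu, M., & Liang, F. (2014). Weak convergence rates of population versus single-chain stochastic approximation MCMC algorithms. *Advances in Applied Probability*, *46*, 1059–1083.

Wang, F., & Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, *86*, 2050–2053.
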